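# A direct proof that "Binarize and Project" cuts off a fractional vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns mixed-integer linear programs whose integer variables are bounded. Roy rewrites each integer variable as an ordered sum of binary variables, strengthens the binary problem, and recovers a cut in the original variables from an auxiliary linear program. His main theorem states that this cut separates a given fractional vertex of the relaxation when the strengthening is one full lift-and-project convexification on a fractional binary variable.

We give a shorter proof, which never forms the projected polyhedron. An inequality exposing the vertex is already written in the original variables, and it holds strictly after the convexification. One application of Farkas' lemma turns this observation into the required solution of the auxiliary program.

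*Key words:* Binarization, Lift-and-project, Cutting planes, Farkas' lemma.

## 1. Introduction

The problems studied here are written as

$$\min\ dx+ey\qquad\text{s.t.}\quad Ax+By\ge c,\quad x\in S\cap\mathbb Z^n,\quad y\in\mathbb R^p, \tag{1}$$

where the data are real and $S=[0,b_1]\times\dots\times[0,b_n]$ with positive integers $b_i$. We write $P=\{(x,y)\in S\times\mathbb R^p\mid Ax+By\ge c\}$ for the relaxation, $I=P\cap(\mathbb Z^n\times\mathbb R^p)$ for the mixed-integer solutions, and $P'=\operatorname{conv}(I)$.

The lift-and-project procedure [3] strengthens a mixed-binary problem by taking the convex hull of the two faces on which one binary variable equals 0 or 1. It can be used on (1) once $x$ is expressed through binary variables. Owen and Mehrotra [8] showed that, with two classical expansions, several convexifications may be needed before anything is gained in the original space. Roy [9, proposition 9] proved that one convexification is enough to cut off a fractional vertex if an ordered unary expansion is used. This expansion was later studied for its rank-2 simple split cuts [4], its split closure [7], and its vertices and rank [1].

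Our goal is to simplify the proof of Roy's theorem. The difficulty is that only inequalities of a special form can be brought back to the original variables. Roy finds one by projecting the strengthened polyhedron, proving that the vertex lies outside the projection, separating the two, and lifting the separating inequality again. We avoid these steps by choosing the left-hand side in advance. Any inequality exposing the vertex has the special form, and it remains only to see that its right-hand side can be raised.

Shifting a hyperplane that exposes a vertex is an old idea, which underlies Dantzig's cut [6]. Cutting off a vertex by a disjunction is also classical [2]. The observation that the ordering constraints turn a binary disjunction into a disjunction on $x_i$ is Roy's [9, remark 10]. Our contribution is the shorter route from these ideas to his theorem.

Sections 2 and 3 recall the reformulation and the algorithm. Section 4 contains the proof, which uses no result of [9]. Section 5 compares it with the original one and works out an example, and section 6 concludes.

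## 2. Basis of the method

**Definition 1. (Strong non-compact reformulation [9])** Introduce variables $z_i^j$ for $1\le i\le n$ and $1\le j\le b_i$, subject to

$$1\ge z_i^1\ge z_i^2\ge\dots\ge z_i^{b_i}\ge 0\qquad(1\le i\le n). \tag{2}$$

Let $T$ be the matrix with $(Tz)_i=\sum_j z_i^j$, and let

$$P_{01}=\{(z,y)\mid z\text{ satisfies (2)},\ ATz+By\ge c\}.$$

For $x\in S$, define $\varphi(x)$ by $\varphi(x)_i^j=\min\{1,\max\{0,\,x_i-j+1\}\}$.

If $(z,y)\in P_{01}$, then $(Tz,y)\in P$. Conversely, the $i$-th block of $\varphi(x)$ consists of $\lfloor x_i\rfloor$ ones, then the fractional part of $x_i$ if there is one, then zeros. So $\varphi(x)$ satisfies (2) and $T\varphi(x)=x$. The component $\varphi(x)_i^j$ is fractional exactly when $j-1<x_i<j$.

**Definition 2. (Lift-and-project convexification [3])** The convexification of $P_{01}$ on the variable $z_i^j$ is

$$\hat P_{01}=\operatorname{conv}(F),\qquad F=\{(z,y)\in P_{01}\mid z_i^j\in\{0,1\}\}.$$

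As the algorithm below presupposes, $\hat P_{01}$ is a polyhedron. Indeed, each of the two faces forming $F$ is either empty or the sum of a polytope and the same recession cone $\{0\}\times\{y\mid By\ge0\}$, so the same is true of their convex hull.

## 3. Cut generation from the reformulation

Roy's algorithm, with one convexification as its strengthening step, reads as follows. Multipliers are row vectors.

> **Step 1:** Given $(x',y')\in P\setminus P'$, set $z'=\varphi(x')$. Choose any fractional component $z_i'^{\,j}$. One exists because $x'\notin\mathbb Z^n$.
>
> **Step 2:** Convexify $P_{01}$ on $z_i^j$, and take any finite description
> $$\hat P_{01}=\{(z,y)\mid \hat Az+\hat By\ge\hat c\}.$$
>
> **Step 3:** Find any optimal solution $(u,v)$ of the cut projection problem
> $$\min\ u(\hat Az'+\hat By'-\hat c)\qquad\text{s.t.}\quad u\hat A=vT,\quad u\ge0,\quad \sum_k u_k\le1. \tag{3}$$
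>
> **Step 4:** If the optimal value is negative, return the inequality $vx+u\hat By\ge u\hat c$.

**Algorithm 1.** *"Binarize and Project" with one convexification*

The linear program (3) has an optimal solution, since $(0,0)$ is feasible and the objective depends only on the bounded vector $u$.

## 4. Separation with the strong non-compact reformulation

We use Farkas' lemma in the following form [10, corollary 7.1e]: *if a finite system $Mw\ge h$ has no solution, then some row vector $\mu\ge0$ satisfies $\mu M=0$ and $\mu h>0$.*

Recall also that a vertex $(x',y')$ of $P$ is a face consisting of one point. In other words, it is *exposed* by an inequality $\alpha x+\beta y\ge\gamma$ that holds on $P$, with equality at $(x',y')$ and at no other point of $P$. The sum of the constraints of $P$ that are tight at the vertex, bounds included, is such an inequality.

**Proposition 1 (Roy's theorem).** *Let $(x',y')$ be a vertex of $P$ that is not in $P'$. Whatever choices are made in its steps, algorithm 1 returns an inequality that is valid for $P'$ and violated by $(x',y')$.*

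**Proof:** For every feasible solution $(u,v)$ of (3) and every $(x,y)\in P$,

$$vx+u\hat By-u\hat c=u\big(\hat A\varphi(x)+\hat By-\hat c\big).$$

If $(x,y)\in I$, then $(\varphi(x),y)\in F$ and the right-hand side is nonnegative. Thus $vx+u\hat By\ge u\hat c$ is valid for $P'$. At $(x',y')$ the right-hand side is the objective of (3). It therefore suffices to find one feasible solution of negative value.

Let $\alpha x+\beta y\ge\gamma$ expose $(x',y')$, and let $(z,y)\in F$. By (2), $(Tz)_i\le j-1$ if $z_i^j=0$, and $(Tz)_i\ge j$ if $z_i^j=1$. Since $j-1<x_i'<j$, the point $(Tz,y)$ of $P$ is not $(x',y')$. Hence

$$\alpha Tz+\beta y>\gamma. \tag{4}$$

Convex combinations preserve (4), so the system

$$\hat Az+\hat By\ge\hat c,\qquad -\alpha Tz-\beta y\ge-\gamma$$

has no solution. Farkas' lemma gives a vector $u\ge0$ and a scalar $\lambda\ge0$ with

$$u\hat A=\lambda\alpha T,\qquad u\hat B=\lambda\beta,\qquad u\hat c>\lambda\gamma. \tag{5}$$

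Scale $(u,\lambda)$ by a positive factor so that $\sum_k u_k\le1$. Then $(u,\lambda\alpha)$ is feasible for (3), and its value is

$$\lambda(\alpha x'+\beta y')-u\hat c=\lambda\gamma-u\hat c<0.\qquad\blacksquare$$

The proof allows $P$ to be unbounded, the vertex to be degenerate, and either or both faces forming $F$ to be empty. In particular, the standing assumption $P'\ne\emptyset$ of [9, section 3] is not needed.

**Remark 2.** If $P'\ne\emptyset$, then $\lambda>0$ in (5), for otherwise the rows of the nonempty polyhedron $\hat P_{01}$ would combine into $0\ge u\hat c>0$. So for *every* exposing inequality, some feasible solution of (3) yields the parallel cut

$$\alpha x+\beta y\ge u\hat c/\lambda,\qquad\text{where } u\hat c/\lambda>\gamma.$$

If moreover $(x',y')$ is the unique optimum of the relaxation of (1), we may take $(\alpha,\beta)=(d,e)$. One convexification then strictly improves the relaxation bound.

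## 5. Comparison with the original proof

### 5.1. *Steps kept and steps removed*

The proof in [9] runs through four propositions.

1. The proof of proposition 9 introduces the projection $P^*$ of $\hat P_{01}$. It supposes that $(x',y')\in P^*$ and deduces that this point is a vertex of $P^*$. It then decomposes a preimage along the two faces and reaches a contradiction from the ordering constraints.
2. Proposition 4 separates $(x',y')$ from $P^*$. It then binarizes $P^*$, and shows that the lifted inequality separates $\hat P_{01}$ from the whole set of preimages of $(x',y')$.
3. Proposition 8 writes the lifted inequality as a nonnegative combination of the rows of $\hat P_{01}$, which is a use of Farkas' lemma.
4. Proposition 6 checks that the resulting cut is valid and violated.

Our proof keeps the ordering argument, the use of Farkas' lemma and the final check. The rest of the first two items is replaced by inequality (4). The projection, its vertices, its binarization, the set of preimages and the additional appeal to a separation theorem no longer occur.

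The first item could also be shortened by the general fact that removing the interior of a convex set and taking the convex hull commutes with restriction to a face [5, theorem 1]. Together with the ordering argument, this shows that the vertex is outside $P^*$, and leaves the inequality to be found afterwards. Inequality (4) both excludes the vertex and supplies the coefficients of a cut.

### 5.2. *An example*

Take $n=p=1$, $b_1=2$ and

$$P=\{(x,y)\in[0,2]\times\mathbb R\mid 0\le y\le x,\ x+3y\le2\}.$$

The vertex $(x',y')=(\frac12,\frac12)$ is exposed by $-y\ge-\frac12$, and $z'=(\frac12,0)$. We convexify on $z^1$. In the coordinates $(z^1,z^2,y)$, the set $F$ consists of the origin and the triangle with vertices $(1,0,0)$, $(1,1,0)$ and $(1,0,\frac13)$. Its convex hull is given by

$$z^1-z^2-3y\ge0,\qquad z^2\ge0,\qquad -z^1\ge-1,\qquad y\ge0.$$

The multipliers $u=(\frac13,\frac13,\frac13,0)$ and $\lambda=1$ satisfy (5). They give the parallel cut $-y\ge-\frac13$, of value $-\frac16$ in (3). This solution only certifies that the optimum is negative, and the algorithm may do better. Here $u=(\frac13,\frac23,0,0)$, $v=\frac13$ has value $-\frac13$ and gives $x\ge3y$.

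**Remark 3.** As in Roy's proof, lift-and-project in proposition 1 means the full convexification. It cannot be replaced by adding to $P_{01}$ one arbitrary violated inequality that is valid for $\operatorname{conv}(F)$. In the example, $z^1+5z^2-3y\ge0$ is valid for $\operatorname{conv}(F)$ and violated by $(z',y')$. It is nevertheless satisfied by $(z'',y')\in P_{01}$ with $z''=(\frac14,\frac14)$, and $Tz''=Tz'$. If only this inequality is added, every feasible solution of (3) has value $u(\hat Az''+\hat By'-\hat c)\ge0$, and no cut is returned.

## 6. Conclusion

For the strong non-compact reformulation of a problem with bounded integer variables, an inequality exposing a fractional vertex becomes strict after one full convexification on a fractional binary variable. Farkas' lemma then gives Roy's separation theorem directly. When the mixed-integer problem is feasible, the same argument provides a cut parallel to any prescribed hyperplane exposing the vertex.

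## References

[1] M. Aprile, M. Conforti, and M. Di Summa, *Binary extended formulations and sequential convexification*, arXiv:2106.00354, 2021.

[2] E. Balas, *Intersection cuts: a new type of cutting planes for integer programming*, Operations Research **19** (1971), 19–39.

[3] E. Balas, S. Ceria, and G. Cornuéjols, *A lift-and-project cutting plane algorithm for mixed 0-1 programs*, Mathematical Programming **58** (1993), 295–324.

[4] P. Bonami and F. Margot, *Cut generation through binarization*, Mathematical Programming **154** (2015), 197–223.

[5] G. Cornuéjols and V. Patil, *A hereditary property of cutting plane procedures*, arXiv:2609.02038, 2026.

[6] G. B. Dantzig, *Note on solving linear programs in integers*, Naval Research Logistics Quarterly **6** (1959), 75–76.

[7] S. Dash, O. Günlük, and R. Hildebrand, *Binary extended formulations*, arXiv:1801.01208, 2018.

[8] J. Owen and S. Mehrotra, *On the value of binary expansions for general mixed-integer linear programs*, Operations Research **50** (2002), no. 5, 810–819.

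[9] J.-S. Roy, *"Binarize and Project" to generate cuts for general mixed-integer programs*, Algorithmic Operations Research **2** (2007), no. 1, 37–51.

[10] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
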